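# A Threshold for Efficient Descent under Two-Sided Slope Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** A lower estimate of the slope of a function through its values yields an error bound. We ask how many local queries are needed to halve this bound in $\mathbb R^n$, when the minimum value is known, the descending and ascending slopes are known up to a factor $\kappa$, and no modulus of continuity of the gradient is prescribed. We show that the transition occurs when $\kappa-1$ is of order $1/\log^2 n$. Let $\lambda\tanh\lambda=1$, $\lambda>0$, and let $\sqrt{\kappa^2-1}\,\log n$ tend to $A$. If $A<\pi\lambda$, a bounded number of randomized queries suffices. If $A>2\pi\lambda$, every randomized algorithm needs $\exp(n^c)$ queries for some $c>0$. For descent steps computed from one batch of queries, the threshold is exactly $\pi\lambda$. Deterministic algorithms can manage with polynomially many queries if and only if $\kappa-1=O(\log n/n)$.

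**Keywords** Nonlinear error bounds · Strong slope · Descent methods · Oracle complexity

**Mathematics Subject Classification** 49J52 · 90C26 · 90C60

## 1 Introduction

Azé and Corvellec [1] showed that, for a lower semicontinuous function $f$ on a complete metric space, the slope estimate $|\nabla f|\ge\alpha(f-a)$ on $[f>a]$ yields the error bound
$$d(x,[f\le a])\le\varphi_\alpha(f(x)-a),\qquad \varphi_\alpha(t):=\int_0^t\frac{ds}{\alpha(s)},$$
whenever $\alpha$ is positive and continuous and the integral is finite. In [1, Example 7.1(b)], they apply this to a linesearch method, which converges to a minimum point if $\alpha$ is nondecreasing and the differential $Df$ is uniformly continuous. The error bound depends on $\alpha$ alone, but the progress of the method also depends on the modulus of continuity of $Df$. We study how far this second dependence can be removed, by any method.

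We work in a favorable setting: the space is $\mathbb R^n$, the value $a=\min f$ is known, and the estimate is accurate up to a factor $\kappa>1$,
$$\alpha(f(x)-a)\le\|Df(x)\|\le\kappa\,\alpha(f(x)-a)\quad\text{for every }x\in[f>a].\tag{1}$$
Nonsmooth functions are allowed if the slopes of both $f$ and $-f$ are controlled, in the spirit of [1, Propositions 3.2 and 5.1]. Let $R_n(\kappa)$ be the number of local queries that a randomized algorithm needs to halve the error bound.

The closest earlier result is due to Kornowski, Padmanabhan and Shamir [2], building on [3]. In our notation, their nonsmooth example shows that $R_n(100)$ grows exponentially with $n$. For $\alpha(s)=c\sqrt s$, condition (1) is the pair of lower and upper Polyak–Łojasiewicz inequalities of [4], where a rate for gradient descent is obtained under the additional assumption of star-convexity. Lower bounds in terms of a prescribed Lipschitz constant of the gradient are given in [5].

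We locate the transition between easy and hard problems. Throughout, we set
$$\omega:=\sqrt{\kappa^2-1},\qquad \lambda=1.19967\ldots\ \text{ the positive root of }\ \lambda\tanh\lambda=1.$$
We prove that for every $\varepsilon\in\,]0,1[$, all $\omega$ small enough in terms of $\varepsilon$, and all $n\ge2$,
$$\tfrac17\exp\big(n\,e^{-(2\pi\lambda+\varepsilon)/\omega}\big)\le R_n(\kappa)\le C_\varepsilon\exp\big(n\,e^{-(\pi\lambda-\varepsilon)/\omega}\big).$$
Thus $R_n(\kappa)$ stays bounded for $\kappa=1+7/\log^2n$ and is superpolynomial for $\kappa=1+29/\log^2n$. For steps computed from a single batch of queries, both bounds hold with the constant $\pi\lambda$. For fully adaptive algorithms, we do not close the gap between $\pi\lambda$ and $2\pi\lambda$.

Both bounds come from one geometric fact. The direction of steepest descent depends on the scale at which the function is observed, and its largest rate of rotation, per unit of logarithmic scale, is asymptotic to $\omega/\lambda$. A random perturbation links scales whose ratio is $\sqrt n$. What matters is whether a right angle fits between them.

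Section 2 fixes the model, and Sect. 3 bounds the rate of rotation. Sections 4 and 5 contain the upper and lower bounds. Section 6 treats deterministic algorithms, whose threshold is much smaller.

## 2 Notations and the Query Model

We endow $\mathbb R^n$, $n\ge2$, with the Euclidean norm. We write $B_r(x)$ and $B_r[x]$ for open and closed balls, $Dg$ for the gradient, $t_+:=\max\{t,0\}$, and $[g>0]:=\{x:g(x)>0\}$, with similar notation for level and sublevel sets. We let $d(x,\emptyset)=+\infty$. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise. The *strong slope* of $g$ is
$$|\nabla g|(x):=\limsup_{y\to x}\frac{(g(x)-g(y))_+}{\|x-y\|}.$$

**Notation 2.1** We denote by $\mathcal G_n(\kappa)$ the set of $\kappa$-Lipschitz functions $g:\mathbb R^n\to[0,+\infty[$ such that $|\nabla g|\ge1$ and $|\nabla(-g)|\ge1$ on $[g>0]$. We call $g$ *smooth* if it is the positive part of a $C^\infty$ function whose gradient has norm in $[1,\kappa]$ everywhere.

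If $f\ge a$ is continuous, is $C^1$ on $[f>a]$, and satisfies (1), then the change of function $g:=\varphi_\alpha(f-a)$ of [1] gives a member of $\mathcal G_n(\kappa)$. Conversely, if $\varphi_\alpha$ is unbounded and $g\in\mathcal G_n(\kappa)$ is smooth, then $f:=a+\varphi_\alpha^{-1}\circ g$ satisfies (1). Local information on one function is local information on the other, so we work with $g$.

We fix a *local oracle*. Its answer at $x$ is the same for any two functions that agree near $x$, and includes $g(x)$, as well as $Dg(x)$ when this exists. It may also include all higher derivatives. An *algorithm* starts at $x_0=0$ and chooses each $x_t\in\mathbb R^n$ measurably from a random seed and the answers at $x_0,\dots,x_{t-1}$. Only queries are counted. Since $\mathcal G_n(\kappa)$ is invariant under $g\mapsto g(x+r\,\cdot)/r$, we may normalize $g(0)=1$.

We let $R_n(\kappa)$ be the least $T$ for which some algorithm achieves $\min_{t\le T}g(x_t)\le1/2$ with probability at least $1/2$, for every $g\in\mathcal G_n(\kappa)$ with $g(0)=1$. We define $D_n(\kappa)$ likewise for deterministic algorithms. Both are nondecreasing in $\kappa$.

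A *one-batch step of size $T$* at $x$ chooses $T$ points knowing only $x$, $g(x)$ and its seed. It receives the answers at these points and returns a point $x^+$.

We shall use the following case of [1, Theorem 3.3].

**Proposition 2.1** *Let $f:\mathbb R^n\to\mathbb R$ be continuous with $|\nabla f|\ge1$ on $[a<f<b]$. Then $d(x,[f\le a])\le f(x)-a$ for every $x\in[a<f<b]$.*

## 3 Rotation of the Descent Direction

In this section, $g\in\mathcal G_n(\kappa)$ and $\omega\le1$.

**Lemma 3.1** *For every $y\in[g>0]$, there is a 1-Lipschitz curve $\gamma:[-g(y),g(y)]\to\mathbb R^n$ with $\gamma(0)=y$ and $g(\gamma(t))=g(y)+t$. Fix one such curve for each $y$, and set*
$$p(y,r):=\frac{\gamma(r)-\gamma(-r)}{2r}\quad\text{for }0<r\le g(y).$$
*Then $1/\kappa\le\|p(y,r)\|\le1$ and*
$$|g(y+h)-g(y)-\langle p(y,r),h\rangle|\le\frac{(\|h\|+\omega r)^2}{2r}\quad\text{for every }h\in\mathbb R^n.\tag{2}$$
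*If moreover $r/2\le r'\le r$ and $r'\le g(y')$, then*
$$\|p(y,r)-p(y',r')\|\le7\big(\omega+\|y-y'\|/r\big).\tag{3}$$

*Proof* Proposition 2.1, applied to $g$ and to $-g$, and the intermediate value theorem give $d(z,[g=c])\le|g(z)-c|$ for $z\in[g>0]$ and $c\ge0$. Starting from $y$, move up and down through levels spaced by $g(y)/j$, each time to a nearest point. The Arzelà–Ascoli theorem, applied to these polygonal curves as $j\to\infty$, yields $\gamma$. Since $g$ is $\kappa$-Lipschitz,
$$|t-t'|/\kappa\le\|\gamma(t)-\gamma(t')\|\le|t-t'|,\tag{4}$$
which gives the bounds on $\|p(y,r)\|$.

Set $m(t):=(\gamma(t)-y)/t$, so that $p(y,r)=(m(r)+m(-r))/2$. By the parallelogram law, both $m(r)$ and $m(-r)$ are within $\sqrt{1-\kappa^{-2}}\le\omega$ of $p(y,r)$. Using $\kappa\|v\|\le(\kappa^2r^2+\|v\|^2)/(2r)$, we get
$$g(y+h)-g(y)\le-r+\kappa\|h+rm(-r)\|\le\langle m(-r),h\rangle+\frac{\omega^2r}2+\frac{\|h\|^2}{2r},$$
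$$g(y+h)-g(y)\ge r-\kappa\|h-rm(r)\|\ge\langle m(r),h\rangle-\frac{\omega^2r}2-\frac{\|h\|^2}{2r}.$$
This proves (2).

Finally, let $\|h\|=d:=\|y-y'\|+\omega r$. Estimate $g(y'+h)-g(y')$ once by using (2) twice at $y$, and once by using (2) at $y'$. This gives
$$|\langle p(y,r)-p(y',r'),h\rangle|\le\frac{5d^2}{2r}+\frac{4d^2}{r},$$
and (3) follows. □

Iterating (3) gives
$$\|p(y,r)-p(y,r')\|=O\big(\omega(1+\log(r/r'))\big)\quad\text{for }r'\le r.\tag{5}$$
The next result supplies the constant, which Lemma 5.1 will match.

**Proposition 3.1** *For $0<r'\le r\le g(y)$,*
$$\|p(y,r)-p(y,r')\|\le\frac\omega\lambda\log\frac r{r'}+O(\omega).\tag{6}$$
*If $\omega$ is small and $\omega\log(r/r')\le2$, the angle between these two vectors is at most $(\omega/\lambda)\log(r/r')+O(\sqrt\omega)$.*

*Proof* Write $p(r):=p(y,r)$, and keep the notation $m(t)$. By (4), the variance of $\gamma'$ on any interval, that is, the mean of $\|\gamma'\|^2$ minus the squared norm of the mean of $\gamma'$, is at most $1-\kappa^{-2}\le\omega^2$.

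On the interval with endpoints $0$ and $t$, the function $s\mapsto1-\log(t/s)$ has mean $0$ and variance $1$. By Fubini's theorem, the mean of its product with $\gamma'$ is
$$v(t):=m(t)-\int_0^1m(ut)\,du.$$
Hence the variance of $\gamma'$ on that interval is at least $\|v(t)\|^2$.

Let $q:=e^{-2\lambda}$, so that $q/(1+q)^2=1/(4\cosh^2\lambda)$. Splitting the interval with endpoints $-qt$ and $t$ at $0$, we obtain
$$\frac{\|v(t)\|^2+q\|v(-qt)\|^2}{1+q}+\frac{\|m(t)-m(-qt)\|^2}{4\cosh^2\lambda}\le\omega^2.$$
Average this inequality for $t$ and $-t$, and set $\bar v(t):=p(t)-\int_0^1p(ut)\,du$ for $t>0$. By convexity, the vector
$$S(t):=\left(\frac{\bar v(t)+q\bar v(qt)}{1+q},\ \frac{p(t)-p(qt)}{2\cosh\lambda}\right)\in\mathbb R^{2n}$$
has norm at most $\omega$.

Let $\Delta:=p(r)-p(r')$. For $0<u\le1$, (5) gives
$$\int_{r'}^r\big(p(t)-p(ut)\big)\frac{dt}t=\int_{ur}^rp(t)\frac{dt}t-\int_{ur'}^{r'}p(t)\frac{dt}t=\Delta\log\frac1u+O\Big(\omega\big(1+\log\tfrac1u\big)^2\Big).$$
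Since $\int_0^1\log(1/u)\,du=1$ and $p(qr)-p(qr')=\Delta+O(\omega)$, it follows that
$$\int_{r'}^rS(t)\frac{dt}t=\Big(\Delta,\frac{\lambda}{\cosh\lambda}\Delta\Big)+O(\omega).$$
The equation $\lambda\tanh\lambda=1$ gives $1+\lambda^2/\cosh^2\lambda=\lambda^2$, whence (6).

For the last assertion, cut $[r',r]$ into $O(\omega^{-1/2})$ pieces of logarithmic length at most $\omega^{-1/2}$. On each piece, the increment of $p$ has norm $O(\sqrt\omega)$. As $1/\kappa\le\|p\|\le1$, the corresponding angle is at most $1+O(\omega)$ times this norm. Apply (6) to each piece and add up. □

*Remark 3.1* Squeezing a Lipschitz function between two cones, as in (2), is a classical route to differentiability; see [6], and [7] for the affine approximation of Lipschitz quotient maps. The link between small distortion, bounded mean oscillation and logarithmic rotation goes back to John [8]. Factors $\log n$ of a similar origin occur in the approximation of almost isometries by isometries [9, 10].

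## 4 Descent below the Threshold

We denote by $Z$ a standard Gaussian vector in $\mathbb R^n$.

**Theorem 4.1** (Upper bounds) *For every $\varepsilon\in\,]0,1[$, there exist $\omega_\varepsilon,C_\varepsilon>0$ such that the following hold for $0<\omega\le\omega_\varepsilon$ and $n\ge2$.*

(a) *There is a one-batch step of size at most $C_\varepsilon\exp(ne^{-(\pi\lambda-\varepsilon)/\omega})$ such that*
$$\mathbb E\,g(x^+)\le\Big(1-\frac{\varepsilon^2}{2000}\Big)g(x)\quad\text{for all }g\in\mathcal G_n(\kappa)\text{ and }x\in[g>0].\tag{7}$$

(b) *If $\omega\log n\le\pi\lambda-\varepsilon$, then (7) holds for*
$$x^+:=x-\frac\varepsilon{100}\,g(x)\,Dg\Big(x+\frac{\varepsilon\, g(x)}{1000\sqrt n}Z\Big).$$

(c) $R_n(\kappa)\le C_\varepsilon\exp(ne^{-(\pi\lambda-\varepsilon)/\omega})$.

*Proof* We may assume $g(x)=1$. Set
$$\delta:=\frac\varepsilon{1000},\qquad r:=\exp\Big(-\frac{\pi\lambda-\varepsilon/2}{2\omega}\Big),\qquad s:=\omega r,\qquad p:=p(x,1).$$
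We take $\omega_\varepsilon\le\delta^2$, so that $\kappa\le2$ and $r\le1/2$.

By (2), if $\|w\|\le2$ and $t=\varepsilon/100$, then $g(x-tw)\le1-t\langle p,w\rangle+3t^2$. To obtain (7), it is therefore enough to produce a random vector $w$ with
$$\|w\|\le2,\qquad\mathbb E\langle p,w\rangle\ge\varepsilon/10.\tag{8}$$

We claim that for every $y\in\mathbb R^n$, with $d:=\|y-x\|$, there is $u\in B_1[0]$ such that
$$\langle u,p\rangle\ge\frac\varepsilon6-7(\omega+d),\qquad|g(y+h)-g(y)-\langle u,h\rangle|\le(2\omega+8d)s\quad\text{for }\|h\|\le s.$$
If $d>1/4$, take $u:=0$. Otherwise $g(y)\ge1/2$, and we take $u:=p(y,r)$. The second inequality then follows from (2). By Proposition 3.1, the angle between $u$ and $p(y,1/2)$ is at most $\pi/2-\varepsilon/(4\lambda)+O(\sqrt\omega)$. For $\omega_\varepsilon$ small, their scalar product is thus at least $\varepsilon/6$, and (3) gives the first inequality.

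These conditions are closed in $(y,u)$, so $u=u(y)$ can be chosen Borel measurable. For $0<\tau\le\delta/\sqrt n$, set $Y:=x+\tau Z$, $G(h):=\mathbb E\,g(Y+h)$ and $\bar u:=\mathbb E\,u(Y)$. Since $\mathbb E\|Y-x\|\le\delta$,
$$\langle\bar u,p\rangle\ge\frac\varepsilon6-14\delta,\qquad|G(h)-G(0)-\langle\bar u,h\rangle|\le10\delta s\quad\text{for }\|h\|\le s.\tag{9}$$

*Case 1: $nr^2\le1$.* This covers (b). Take $\tau:=\delta/\sqrt n$, so that $s\le\delta\tau$. The gradient $Dg(Y+h)$ exists almost surely, and
$$DG(h)=\mathbb E\,Dg(Y+h)=\tau^{-1}\mathbb E[g(Y+h)Z].$$
The last expression shows that $DG$ is $(2/\tau)$-Lipschitz. Hence $|G(h)-G(0)-\langle DG(0),h\rangle|\le\delta s$ for $\|h\|\le s$, and (9) gives $\|DG(0)-\bar u\|\le11\delta$. Thus $w:=Dg(Y)$ satisfies (8).

*Case 2: $nr^2>1$.* Take $\tau:=\min\{s,\delta/\sqrt n\}$, so that $s^2/\tau^2\le1+nr^2/2$. Let $Y'$ be an independent copy of $Y$. For $\|h\|=s$, set
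$$X_h:=\big(g(Y)-g(Y')\big)\exp\Big(\frac{\langle h,Z\rangle}\tau-\frac{s^2}{2\tau^2}\Big).$$
The same two queries give $X_h$ for all $h$. Translating the Gaussian measure shows that $\mathbb EX_h=G(h)-G(0)$ and
$$\mathbb EX_h^2=e^{s^2/\tau^2}\,\mathbb E\big(g(Y+2h)-g(Y')\big)^2\le e^{s^2/\tau^2}(2\kappa^2\tau^2+4\kappa^2s^2)\le24s^2e^{s^2/\tau^2}.$$
Here we used the Gaussian Poincaré inequality $\operatorname{Var}g(Y+h')\le\kappa^2\tau^2$, valid for every $h'$.

By Chebyshev's inequality, the average of $O_\varepsilon(e^{nr^2/2})$ independent copies of $X_h$ is within $\delta s$ of its mean with probability at least $7/8$. By Hoeffding's inequality, the median of an odd number $J$ of such averages misses this accuracy with probability at most $e^{-J/4}$.

Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^n$ points. With $J=O_\varepsilon(n)$ and $h=se$, we obtain numbers $a_e$ such that, with probability at least $1-\delta$,
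$$|a_e-\langle\bar u,e\rangle|\le11\delta\quad\text{for every }e\in\mathcal N.$$
Let $w\in B_1[0]$ minimize $\max_{e\in\mathcal N}|a_e-\langle w,e\rangle|$. On the above event, $\|w-\bar u\|\le44\delta$. Thus $\mathbb E\langle p,w\rangle\ge\varepsilon/6-60\delta$, and (8) holds.

The batch has size $O_\varepsilon(ne^{nr^2/2})$. Let $M:=ne^{-(\pi\lambda-\varepsilon)/\omega}$, so that $M\ge nr^2$. The inequality $nr^2>1$ implies $M\ge n^{\varepsilon/8}$. Hence $n=O_\varepsilon(e^{M/2})$, which proves (a).

Finally, $\lceil3000/\varepsilon^2\rceil$ successive steps, stopped if a zero is found, bring the expected value below $1/4$. Markov's inequality yields (c), after enlarging $C_\varepsilon$. □

*Remark 4.1* Gaussian smoothing [11] and the median of means [12] are standard tools. Proposition 3.1 is what makes a direction observed at the small scale $s$ usable for a step of length comparable to $g(x)$.

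## 5 Lower Bounds above the Threshold

In this section, $\nu>0$ is smaller than a suitable absolute constant, and
$$\eta:=\nu^4e^{-\pi/(2\nu)}.$$
We first turn one coordinate of the plane into the other.

**Lemma 5.1** *There is a $C^\infty$ function $H:\mathbb R\times\mathbb R^2\to\mathbb R$ such that:*

(a) *$H(0,z)=z_1$ for every $z$, and $H(1,z)=z_2$ for $\|z\|\le10\eta$;*

(b) *$|H(\sigma,z)-z_1|\le2\nu^3$ and $|\partial_\sigma H|\le5\nu^3$ everywhere;*

(c) *$1-\lambda^2\nu^2/2-O(\nu^3)\le\|D_zH\|\le1$ on $[0,1]\times B_3[0]$.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$. For $0\le a\le\pi/2$, set
$$\theta_a(t):=\min\{a,\nu(\log(1/|t|))_+\},\qquad c_a(t):=i\int_0^te^{i\theta_a(t')}dt',$$
with $\theta_a(0):=a$. The curve $c_a$ is the graph of a 1-Lipschitz $C^1$ function over the line $\mathbb Re^{3i\pi/4}$, and has unit normal $e^{i\theta_a}$. Let $d_a$ be the signed distance to it, positive on the side of this normal. If $c_a(t)$ is a nearest point to $z$, then
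$$z=c_a(t)+d_a(z)e^{i\theta_a(t)},\tag{10}$$
and $Dd_a(z)=e^{i\theta_a(t)}$ for almost every $z$.

We have $d_0(z)=z_1$ and $\|c_a(t)-c_{a'}(t)\|\le|a-a'|$. So $|d_a(z)|$ is 1-Lipschitz in $a$. The same holds for $d_a(z)$, whose sign changes only through zero. Also, $c_{\pi/2}(t)=-t$ for $|t|\le e^{-\pi/(2\nu)}$, and $\|c_{\pi/2}(t)\|\ge|t|/\sqrt2$ for all $t$. A nearest point to $z$ has norm at most $2\|z\|$, so
$$d_{\pi/2}(z)=z_2\quad\text{for }\|z\|\le\tfrac13e^{-\pi/(2\nu)}.$$

We now bound the jumps of the gradient. Fix $a$, and let $c_a(t_1)$ and $c_a(t_2)$ be distinct nearest points to the same $z$, with $|t_2|\le|t_1|$. Set $\beta:=(\theta_a(t_2)-\theta_a(t_1))/2\in[0,\pi/4]$. We claim that
$$\beta\le\lambda\nu/(1-2\nu^2).\tag{11}$$
Let $I$ be the interval with endpoints $t_1,t_2$. Set $\ell(t):=\log|t_1/t|$ and $X:=\ell(t_2)\in[0,+\infty]$. On $I$, the function $\psi:=\theta_a-\theta_a(t_1)$ satisfies $0\le\psi\le\nu\ell$. In particular $\beta\le\nu X/2$, which settles the case $X\le2\lambda$.

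Let $X>2\lambda$. If $t_1t_2\ge0$, the mean of $\ell$ on $I$ is at most $1$. Otherwise it equals
$$1+\frac X{1+e^X}\le1+\frac{2\lambda}{1+e^{2\lambda}}=1+\lambda(1-\tanh\lambda)=\lambda,$$
because $X/(1+e^X)$ decreases for $X\ge2$. In both cases, the mean of $\ell^2$ is at most $4$. By (10), the chord $c_a(t_2)-c_a(t_1)$ is a real multiple of $ie^{i(\theta_a(t_1)+\beta)}$. Therefore
$$\tan\beta=\frac{\int_I\sin\psi}{\int_I\cos\psi}\le\frac{\lambda\nu}{1-2\nu^2},$$
which proves (11).

Let $a(\sigma):=\frac\pi2\min\{1,(3\sigma-1)_+\}$. Define $H$ as the convolution of
$$(\sigma,z)\mapsto\nu^3d_{a(\sigma)}(z/\nu^3)$$
with an even smooth probability density of very small support. Such a convolution preserves linear functions, so (a) and (b) hold.

The set of angles $\theta_a(t)$ at the nearest points to $z$ is upper semicontinuous in $(a,z)$. By (11) and compactness, if the support is small enough, then at each point of $[0,1]\times B_3[0]$ the vector $D_zH$ is an average of unit vectors lying in an arc of half-length $\lambda\nu+O(\nu^3)$. Its norm is at least the cosine of this half-length, which gives (c). □

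We apply this rotation repeatedly, at decreasing scales, to random functions which are nearly zero at most points but have gradients of nearly unit norm.

**Notation 5.1** Fix an integer $K\ge1$. Let $N:=\lfloor n/2\rfloor\ge n/3$. Let $I_k:=\{1,\dots,N\}$ for even $k$, and $I_k:=\{N+1,\dots,2N\}$ for odd $k$. For $0\le k\le K$, set
$$r_k:=\nu^4\eta^k,\qquad b_k:=r_{\min\{k+1,K\}},\qquad L_k:=\eta^{(k-1)_+},\qquad\xi:=\min_{0\le k\le K}b_k/L_k.$$
Thus
$$\xi=\nu^4\eta\ \text{ if }K=1,\qquad\xi=\nu^4\eta^2\ \text{ if }K\ge2.\tag{12}$$
Take uniform signs $\epsilon_i$ and uniform phases $\phi_{k,i}\in[0,2\pi[$, all independent, and define
$$V_0(y):=\frac1{\sqrt N}\sum_{i\in I_0}\epsilon_iy_i,\qquad V_k(y):=\frac{\sqrt2L_k}N\sum_{i\in I_k}\sin\Big(\frac{\sqrt Ny_i}{L_k}+\phi_{k,i}\Big)\quad(1\le k\le K).$$
Then $\|DV_k\|\le\sqrt2$, the Hessian of $V_k$ has norm at most $\sqrt2/L_k$, and $DV_k\perp DV_{k+1}$. Consequently,
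$$e_k(y):=\big|\|DV_k(y)\|^2-1\big|+|\langle DV_k(y),y\rangle|$$
is $(9/L_k)$-Lipschitz on $B_2[0]$.

Call $y\in B_1(0)$ *$k$-typical* if $|V_k(y)|\le b_k$ and $e_k(y)\le\nu^3$. For such a point,
$$B_{b_k}(y)\subset A_k:=\{y'\in B_2[0]:|V_k(y')|\le3b_k,\ e_k(y')\le2\nu^3\}.\tag{13}$$
For fixed $y\in B_1(0)$, each of $V_k(y)/L_k$, $\|DV_k(y)\|^2-1$ and $\langle DV_k(y),y\rangle$ is a sum of independent centered variables whose squared sup norms add up to at most $2/N$. By Hoeffding's inequality, each exceeds $\xi$ in absolute value with probability at most $2e^{-\xi^2N/4}$. Hence
$$\mathbb P(y\text{ is not }k\text{-typical})\le6e^{-\xi^2n/12}.\tag{14}$$

For $0\le k<K$, let $E_k:=A_0\cap\dots\cap A_{k+1}$. Let $\zeta_k$ be the convolution of $\min\{1,(3-4d(\cdot,E_k)/r_k)_+\}$ with a fixed smooth probability density supported in $B_{r_k/8}(0)$. Then $\zeta_k$ is $(4/r_k)$-Lipschitz, equals $1$ where $d(\cdot,E_k)\le3r_k/8$, and vanishes where $d(\cdot,E_k)\ge7r_k/8$. Near any $y$, it depends only on $E_k\cap B_{r_k}(y)$. Finally, with $\rho(x):=\sqrt{1+\|x\|^2}$, set
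$$W_k:=r_kH\Big(\zeta_k,\frac{(V_k,V_{k+1})}{r_k}\Big),\qquad F:=V_0+\sum_{k=0}^{K-1}(W_k-V_k),$$
$$\Psi(x):=\rho(x)\Big(F\Big(\frac x{\rho(x)}\Big)+\nu^3\Big)-F(0).$$
The passage from $F$ to $\Psi$ serves to handle arbitrarily distant queries.

**Lemma 5.2** *For every outcome, $\Psi$ is $C^\infty$, $|F-V_0|\le\nu^4$, and, for an absolute constant $C_1$,*
$$\mu:=1-\lambda^2\nu^2/2-C_1\nu^3\le\|D\Psi\|\le1+C_1\nu^3\quad\text{on }\mathbb R^n.$$

*Proof* Smoothness is clear, and Lemma 5.1(b) gives $|F-V_0|\le2\nu^3\sum_k r_k\le\nu^4$. With $y:=x/\rho(x)\in B_1(0)$, we have
$$D\Psi(x)=DF(y)+\big(F(y)+\nu^3-\langle DF(y),y\rangle\big)y.\tag{15}$$

Consider the open sets $\Omega_k:=[d(\cdot,E_k)<r_k]$ and $\Omega_k':=[d(\cdot,E_k)<r_{k+1}]$. They satisfy $\Omega_{k+1}\subset\Omega'_k\subset\Omega_k$. Near each point outside $\Omega_k$, we have $W_k=V_k$. On $\Omega'_k$, we have $\zeta_k=1$ and $|V_k|,|V_{k+1}|\le5\eta r_k$, so that
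$$W_k=V_{k+1}\quad\text{on }\Omega_k'.\tag{16}$$

If $y\notin\Omega_0$, then $F=V_0$ near $y$, and (15) gives $D\Psi(x)=DV_0+\nu^3y$, with $\|DV_0\|=1$.

Otherwise, let $k$ be the largest index with $y\in\Omega_k$. The sum defining $F$ telescopes, so $F=W_k$ near $y$. At $y$ we have
$$|V_k|,|V_{k+1}|\le2r_k,\qquad e_k,e_{k+1}\le2\nu^3+9r_k/L_{k+1}=O(\nu^3).$$
By Lemma 5.1(b),
$$DF=\partial_{z_1}H\,DV_k+\partial_{z_2}H\,DV_{k+1}+O(\nu^3).$$
By orthogonality, $\|DF(y)\|=\|D_zH\|+O(\nu^3)$. Moreover, $\langle DF(y),y\rangle=O(\nu^3)$ and $F(y)=O(\nu^4)$. The conclusion follows from (15) and Lemma 5.1(c). □

Our random function is
$$g(x):=\nu^{-3}\,\Psi(\nu^3x/\mu)_+.$$
It satisfies $g(0)=1$ and is a smooth member of $\mathcal G_n(\kappa_\nu)$, where
$$\kappa_\nu:=(1+C_1\nu^3)/\mu,\qquad\sqrt{\kappa_\nu^2-1}=\lambda\nu+O(\nu^2).\tag{17}$$

**Lemma 5.3** *Consider an algorithm which queries $K$ successive batches of prescribed sizes, each chosen from the answers to the earlier batches, and then returns a point. Assume that the first batch contains $0$ and that there are $T$ points in all, including the returned one. Then, with probability at least $1-6T(K+1)e^{-\xi^2n/12}$, we have $g\ge1-4\nu$ at all these points.*

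*Proof* For $0\le j\le K$, let $F^j$ be built like $F$, but from $V_j,\dots,V_K$ only. That is, start from $V_j$, sum over $j\le k<K$, and replace $E_k$ by $A_j\cap\dots\cap A_{k+1}$. Let $g^j$ be obtained from $F^j$ as $g$ is from $F$.

If $y$ is $i$-typical for every $i\le j$, then $F=F^j$ near $y$. Indeed, for $k<j$ we have $y\in E_k$, so by (16) the first terms of $F$ telescope to $V_j$ near $y$. For $k\ge j$, (13) gives $B_{r_k}(y)\subset A_i$ for all $i<j$, so omitting these sets does not change $\zeta_k$ near $y$.

Number the batches $K,K-1,\dots,1$ in chronological order, and regard the returned point as batch $0$. Consider the simulated run in which batch $j$ is answered using $g^j$. To each point $x$, associate $y:=x'/\rho(x')$, where $x':=\nu^3x/\mu$.

In the simulated run, the points of batch $j$ depend only on the seed and on $V_{j+1},\dots,V_K$. They are thus independent of $V_0,\dots,V_j$. By (14) and a union bound, the following event has the stated probability: for every $j$, all the $y$ associated with batch $j$ are $i$-typical for every $i\le j$.

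On this event, $F(0)=F^j(0)$ for all $j$, since $0$ is in batch $K$. Hence $g=g^j$ near every point of batch $j$. By induction on the batches, the simulated run coincides with the true one.

On the same event, all the associated points are $0$-typical, so that $|F(y)|\le b_0+\nu^4\le2\nu^4$ at each of them, including $y=0$. Since $\rho\ge1$, we get $\Psi(x')\ge\nu^3-4\nu^4$, that is, $g(x)\ge1-4\nu$. □

**Theorem 5.1** (Lower bounds) *For every $\varepsilon\in\,]0,1[$, there exists $\omega_\varepsilon>0$ such that the following hold for $0<\omega\le\omega_\varepsilon$ and $n\ge2$.*

(a) *For every one-batch step of size $T$ at $0$, there is a smooth $g\in\mathcal G_n(\kappa)$ with $g(0)=1$ and*
$$\mathbb P\big(g(x^+)<1-4\omega\big)\le12(T+2)\exp\big(-ne^{-(\pi\lambda+\varepsilon)/\omega}\big).$$

(b) *$R_n(\kappa)\ge\frac17\exp(ne^{-(2\pi\lambda+\varepsilon)/\omega})$, even if only smooth functions are considered.*

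*Proof* Take $\nu:=\omega/(\lambda+\varepsilon/10)\le\omega$. By (17), $\kappa_\nu\le\kappa$ for small $\omega$.

(a) Add $0$ to the batch and apply Lemma 5.3 with $K=1$. By (12), for small $\omega$,
$$\xi^2/12=\nu^{16}e^{-\pi/\nu}/12\ge e^{-(\pi\lambda+\varepsilon)/\omega}.$$
The bound thus holds on average over the random function, hence for one of its outcomes.

(b) Let $T:=R_n(\kappa)\ge1$, which is finite by Theorem 4.1. Apply Lemma 5.3 with $K=T$ batches of one point each. As the algorithm succeeds with probability at least $1/2$,
$$\tfrac12\le6(T+1)^2e^{-\xi^2n/12}\le24T^2e^{-\xi^2n/12}.$$
Thus $T\ge\frac17e^{\xi^2n/24}$. Finally, for small $\omega$,
$$\xi^2/24\ge\nu^{24}e^{-2\pi/\nu}/24\ge e^{-(2\pi\lambda+\varepsilon)/\omega}.$$
Only smooth functions were used. □

**Corollary 5.1** (The threshold) *Let $\kappa_n>1$ satisfy $\sqrt{\kappa_n^2-1}\,\log n\to A\in[0,+\infty[$.*

(a) *If $A<\pi\lambda$, then $R_n(\kappa_n)$ is bounded as $n\to\infty$. One gradient query suffices to contract $g$, in expectation, by a factor less than $1$ and independent of $n$.*

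(b) *If $A>\pi\lambda$ and $b>0$, then one-batch steps of size at most $\exp(n^b)$ can guarantee such a contraction on $\mathcal G_n(\kappa_n)$, for large $n$, when $b>1-\pi\lambda/A$. They cannot when $b<1-\pi\lambda/A$.*

(c) *If $A>2\pi\lambda$, then $R_n(\kappa_n)\ge\exp(n^{1-2\pi\lambda/A-o(1)})$.*

*Proof* Assertion (a) follows from Theorem 4.1 with $\varepsilon<\pi\lambda-A$. For $A>0$, we have $ne^{-c/\omega}=n^{1-c/A+o(1)}$. Apply Theorems 4.1 and 5.1 with $\varepsilon$ arbitrarily small. For the negative part of (b), use $g\ge0$ to pass from probability to expectation. □

*Remark 5.1* The hard functions fall within [1, Example 7.1(b)]. Indeed, for each outcome, $|\Psi|/\rho$ is bounded, and so is $\rho$ times the Hessian of $\Psi$, by (15). Hence $f:=g^2/2$ has a globally Lipschitz gradient, and
$$2f\le\|Df\|^2\le2\kappa^2f.$$
The linesearch method therefore converges on $f$. The Lipschitz constant of $Df$ is, of course, not bounded uniformly in the construction. Note also that $g/\kappa\le d(\cdot,[g=0])\le g$, so the points in Lemma 5.3 make almost no progress in distance either.

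*Remark 5.2* Hard functions that disclose one hidden component per query are a classical device; see [12, 13]. The examples in [2, 3] hide a descent direction by concentration of measure. Here the periodic functions $V_k$ allow exponentially many hidden components, and Lemma 5.1 passes from one to the next at the largest rate that Proposition 3.1 permits. The factor $2$ in Theorem 5.1(b) comes from (12): an intermediate component must stay concentrated through two rotations, the one that introduces it and the one that removes it.

## 6 A Comparison with Deterministic Algorithms

**Theorem 6.1** *There is an absolute constant $C$ such that, for all $n\ge2$ and $\kappa>1$,*
$$\kappa^{(n-1)/2}\le D_n(\kappa)\le Cn^{7/2}\kappa^n.$$
*The lower bound holds for smooth functions. In particular, $D_n(\kappa_n)$ is polynomially bounded if and only if $\kappa_n-1=O(\log n/n)$.*

*Proof* By Rogers' theorem [14], for $\varrho>1$, a ball in $\mathbb R^n$ can be covered by $O(n^{5/2}\varrho^n)$ balls whose radius is $\varrho$ times smaller. (The theorem is stated for $n\ge9$; a volume argument covers $n<9$.) By Proposition 2.1, $B_{g(x)}[x]$ contains a zero of $g$. With $\varrho:=\kappa/(1-1/n)$, one of the centers therefore has value at most $(1-1/n)g(x)$. Repeating this $n$ times proves the upper bound.

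Now let $1\le T<\kappa^{(n-1)/2}$. Choose $1<\kappa_1<\kappa_2<\kappa$ with $T^2<\kappa_1^{n-1}$. Choose $\delta\in\,]0,1[$ with $1+\delta\le\kappa_2$ and $c\kappa_2\le\kappa$, where $c:=1/(1-\delta)$. Fix a unit vector $e$, and answer each query $x_i$ as for the function $x\mapsto1+c\langle e,x-x_i\rangle$. This determines $x_0,\dots,x_T$. Discard repetitions.

Let $u$ be uniform on the unit sphere, and let $P$ be the orthogonal projection onto $u^\perp$. For $v\ne0$,
$$\mathbb P\big(\|Pv\|<\|v\|/\kappa_1\big)=\frac{\int_0^{\arcsin(1/\kappa_1)}\sin^{n-2}t\,dt}{\int_0^{\pi/2}\sin^{n-2}t\,dt}\le\kappa_1^{-(n-1)},$$
as the substitution $\sin t=\kappa_1^{-1}\sin t'$ shows. There are at most $T^2$ pairs of points. So we can fix $u$ with $\|P(x_i-x_j)\|\ge\|x_i-x_j\|/\kappa_1$ for all $i,j$.

The map $Px_i\mapsto\langle u,x_i\rangle$ is then well defined and $\sqrt{\kappa_1^2-1}$-Lipschitz. Extend it by constants to small balls, then to $u^\perp$ by McShane's formula, and mollify. This gives a $C^\infty$, $\sqrt{\kappa_2^2-1}$-Lipschitz extension $\psi$ which is constant near each $Px_i$. The function
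$$h(x):=\langle u,x\rangle-\psi(Px)$$
satisfies $1\le\|Dh\|\le\kappa_2$, and equals $\langle u,x-x_i\rangle$ on disjoint balls $B_r(x_i)$.

Take a smooth path $v$ on the unit sphere with $v(t)=e$ near $0$, $v(t)=u$ for $t\ge r/2$, and $t\|v'(t)\|\le\delta$. It exists because $dt/t$ is not integrable at $0$. On $B_r(x_i)$, replace $h(x)$ by $\langle v(\|x-x_i\|),x-x_i\rangle$, whose gradient is within $\delta$ of a unit vector.

Then $g:=(1+ch)_+$ is a smooth member of $\mathcal G_n(\kappa)$. It is consistent with all the answers, and $g(x_i)=1$ for every $i$. □

*Remark 6.1* The proof uses the classical resisting oracle [12]. Exponential deterministic lower bounds for a different task, finding Goldstein stationary points of Lipschitz functions, were recently proved by Kornowski [15] and by Ding and Yuan [16]. Theorems 4.1 and 6.1 separate deterministic from randomized algorithms for functions whose slope is almost constant. For $\kappa=1+1/\log^2n$, the number $R_n(\kappa)$ is bounded, while $D_n(\kappa)\ge\exp(cn/\log^2n)$ for some $c>0$.

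## 7 Conclusions

A lower estimate of the slope bounds the distance to the solution set in every dimension. Two-sided estimates on the descending and ascending slopes, without a prescribed modulus of continuity, give an efficient way of reducing this distance only when their relative accuracy is $O(1/\log^2n)$. A sufficiently small constant in this bound makes a single random gradient enough for each step.

The critical value of $\sqrt{\kappa^2-1}\,\log n$ is $\pi\lambda$ for one-batch steps. For adaptive randomized algorithms, the transition takes place between $\pi\lambda$ and $2\pi\lambda$, and its exact position remains open. We also do not know whether Theorem 4.1 has an analogue when only the descending slope is bounded below.

## References

1. Azé, D., Corvellec, J.-N.: Nonlinear error bounds via a change of function. J. Optim. Theory Appl. **172**, 9–32 (2017)
2. Kornowski, G., Padmanabhan, S., Shamir, O.: On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization. arXiv:2409.10323
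3. Kornowski, G., Shamir, O.: Oracle complexity in nonsmooth nonconvex optimization. J. Mach. Learn. Res. **23** (2022)
4. Guille-Escuret, C., Goujaud, B., Girotti, M., Mitliagkas, I.: A study of condition numbers for first-order optimization. arXiv:2012.05782
5. Yue, P., Fang, C., Lin, Z.: On the lower bound of minimizing Polyak–Łojasiewicz functions. arXiv:2212.13551
6. Fitzpatrick, S.: Differentiation of real-valued functions and continuity of metric projections. Proc. Am. Math. Soc. **91**, 544–548 (1984)
7. Bates, S., Johnson, W.B., Lindenstrauss, J., Preiss, D., Schechtman, G.: Affine approximation of Lipschitz functions and nonlinear quotients. Geom. Funct. Anal. **9**, 1092–1127 (1999)
8. John, F.: Rotation and strain. Commun. Pure Appl. Math. **14**, 391–413 (1961)
9. Matoušková, E.: Almost isometries of balls. J. Funct. Anal. **190**, 507–525 (2002)
10. Kalton, N.J.: A remark on quasi-isometries. Proc. Am. Math. Soc. **131**, 1225–1231 (2003)
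11. Nesterov, Yu., Spokoiny, V.: Random gradient-free minimization of convex functions. Found. Comput. Math. **17**, 527–566 (2017)
12. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
13. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
14. Rogers, C.A.: Covering a sphere with spheres. Mathematika **10**, 157–164 (1963)
15. Kornowski, G.: The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837
16. Ding, Y., Yuan, Y.-X.: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082
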